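\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[inline]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{candidate}{Candidate Definition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}

\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\renewcommand{\P}{\mathcal P}
\renewcommand{\S}{\mathcal S}
\newcommand{\Vip}{\V_{\mathrm{ip}}}
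\newcommand{\Vop}{V_{\mathrm{op}}}
\newcommand{\given}{\,\big\vert\,}
\newcommand{\xor}{\oplus}
\newcommand{\err}{\operatorname{err}}

\title{A Conservation Law for Information Flow\\ in Computational Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a conservation law for information about a message in a network of clocked nodes. Venkatesh, Dutta and Grover showed that an output which depends on the message is joined to the inputs by an unbroken ``information path''. We show that all of the mutual information at the output can be distributed over such paths, with no information counted twice. At each time, the chain rule is applied to the edges in a random order. We prove that the orders can be chosen so that no node sends out more information than it receives, even in the presence of arbitrary synergy and redundancy. A converse shows that the resulting convex constraint on a single time instant cannot be tightened. Finally, we compute the weighted paths from polynomially many evaluations of mutual information, extend the result to systems with hidden nodes, and show that $(1+o(1))NT$ independence tests are necessary and sufficient for a deterministic algorithm to find one information path among $N$ nodes over $T$ time steps.
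\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose an experimentalist finds that the response of a neural circuit contains two bits of information about a stimulus. Which routes did these two bits take, and how much travelled along each? One would like an answer that adds up: the amounts assigned to the routes should total two bits, and no part of the circuit should appear to send more information than it was given.

Venkatesh, Dutta and Grover~\cite{VDG} answered the qualitative form of this question. They model the circuit as a time-unrolled graph whose edges carry random variables. An edge has \emph{$M$-information flow} if its transmission depends on the message $M$ given some set of simultaneous transmissions. Their main theorem~\cite[Thm.~7]{VDG} states that whenever the transmissions of an output node depend on $M$, a path of such edges joins an input node to that output.

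The theorem does not say how much of the output's information this path explains. Moreover, $M$-information flow can leave a node without entering it. Such nodes are called \emph{orphans}, and they are one reason why max-flow arguments do not apply directly~\cite[Sec.~4.2]{VDG}. A principled notion of \emph{volume} is left open in~\cite[Sec.~7.5]{VDG}. There is also a practical obstacle: the algorithm given there for recovering paths must first classify the edges, which may take exponentially many tests.

\subsection{Our Goal and Approach}

Our goal is to strengthen the information path theorem to an exact accounting of information, in the same model. The chain rule splits the information present at one time among the edges, but the split depends on the order in which the edges are listed. We use this freedom. We allow a random order at each time, and choose the distributions of these orders together. For $N$ nodes and an output at time $T$, we obtain the following.
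\begin{enumerate}
\item \emph{Conservation.} The orders can be chosen so that every node sends at most the volume it receives, while the output edges are credited with all of their mutual information with $M$ (Theorem~\ref{thm:conservation}).
\item \emph{Paths of full value.} There are weighted $M$-information paths whose weights sum to the mutual information at the output, and which load no edge beyond its volume (Theorem~\ref{thm:paths}). Keeping one path and forgetting its weight gives the theorem of~\cite{VDG}.
\item \emph{Optimality.} Every chain-rule split of every finite-valued joint distribution is forced by some system. Hence no smaller convex, downward-closed constraint on single time instants supports the previous statement (Theorem~\ref{thm:forced} and Corollary~\ref{cor:least}).
\item \emph{Efficient inference.} The volumes and paths can be computed in polynomial time from estimates of mutual information (Theorem~\ref{thm:compute}). One path can be found with $T(N+\lceil\log_2N\rceil)$ independence tests, and every deterministic algorithm needs $(T-1)\log_2(2^N-1)$ single-time tests in the worst case (Theorem~\ref{thm:tests}).
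\end{enumerate}
Like the definition in~\cite{VDG}, everything here is observational. We use only the joint distribution of $M$ and the transmissions at time $t$, separately for each $t$.

\subsection{Related Work}

The closest work is~\cite{VDG} and its two sequels. The first sequel~\cite{VDG20} considers alternative yes-or-no definitions of flow. It shows that a counterfactual definition has information paths and no orphans, and that no observational definition with the path property always agrees with it. The second~\cite{VDMG} quantifies flow by maximizing a conditional mutual information over conditioning sets, as suggested in~\cite[Sec.~6.3]{VDG}, and studies this quantity empirically in neural networks. To our knowledge, neither a conservation law nor a quantitative path theorem was previously known in this framework.

Conserved attributions do exist in other settings. Shapley Flow~\cite{WWL} divides the change in a model's prediction among the edges of a causal graph, by averaging over orders. It needs the structural equations and a baseline input, and it does not decompose information about a message. The measure of Ay and Polani~\cite{AP} is information-theoretic, but is defined through interventions.

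Max-flow min-cut theorems with set-valued capacities are known for polymatroidal networks~\cite{LM}, and for the layered networks that arise in relay communication~\cite{RV}. These rely on submodularity. Because of synergy and redundancy, the information that a set of edges has about $M$ is in general neither submodular nor supermodular.

Our main tool comes from cooperative game theory. Averages of chain-rule splits are random-order values, and they form the \emph{Weber set} of a game~\cite{Weber}. This set is known to be the Clarke differential of the Lov\'asz extension~\cite{Lovasz}; see~\cite{AK}. Our Lemma~\ref{lem:mvt} is the mean value theorem for that extension, and we claim no novelty for it. Mart\'inez-de-Alb\'eniz and Rafels~\cite{MR} proved an intersection theorem for the Weber sets of two ordered games on the same players. Our Lemma~\ref{lem:balance} can be viewed as a network counterpart of their result, in which each game is tied to both its predecessor and its successor. Our use of the ellipsoid method follows an idea of Papadimitriou and Roughgarden~\cite{PR}, and our lower bound uses the rank method from communication complexity~\cite{KN}.

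\subsection{Outline of the Paper}

Section~\ref{sec:system} recalls the model. Section~\ref{sec:defining} states the property we want and arrives at a definition of volume through counterexamples. Section~\ref{sec:properties} proves conservation, the path theorem and its converse. Section~\ref{sec:inferring} treats algorithms and hidden nodes. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses limitations.

\section{The Computational System}
\label{sec:system}

We use the model of~\cite{VDG}, stopped at the time $T\geq1$ at which the output is read.

\begin{definition}[Computational System]
For $0\leq t\leq T+1$, let $\V_t$ be a copy of a set of $N$ nodes. For $0\le t\le T$, let $\E_t=\V_t\times\V_{t+1}$, and put $\E=\E_0\cup\dots\cup\E_T$. The edges entering and leaving a node, or a set of nodes, are denoted by $\P(\cdot)$ and $\Q(\cdot)$. Each edge $E$ carries a random variable $X(E)$, and $X(\S)$ is the tuple carried by a set $\S$ of edges.

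The transmissions $X(\Q(V))$ of a node $V$ are a function of $X(\P(V))$ and of an intrinsic random variable $W(V)$. The \emph{input nodes} $\Vip\subseteq\V_0$, and no others, also have access to the \emph{message} $M$. The intrinsic variables are mutually independent, $W(\V_0)$ is independent of $M$, and $W(\V_t)$ is independent of $(M,X(\E_{t-1}))$ for $t\geq1$.
\end{definition}

A node \emph{stores} a variable by sending it to its own next copy. In examples, edges that are not mentioned carry constants. We fix an arbitrary set $\Y\subseteq\E_T$ of \emph{output edges}. The case treated in~\cite{VDG} is $\Y=\Q(\Vop)$ for an output node $\Vop\in\V_T$. For a set $\S$ of edges at a common time, we abbreviate
\[
J(\S)\coloneqq I\bigl(M;X(\S)\bigr).
\]
As in~\cite{VDG}, all information quantities are assumed to be well defined, although they may be infinite. For a function $\phi$ on edges, $\phi(\S)$ means $\sum_{E\in\S}\phi(E)$. We write $z_+=\max\{z,0\}$.

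\begin{definition}[Flow and Paths~\cite{VDG}]
For $E\in\E_t$, let
\[
\F_M(E)\coloneqq\max_{\S\subseteq\E_t\setminus\{E\}}I\bigl(M;X(E)\given X(\S)\bigr).
\]
The edge has \emph{$M$-information flow} if $\F_M(E)>0$. An \emph{$M$-information path} is a directed path that starts in $\Vip$ and uses only such edges.
\end{definition}

The next proposition collects what we need from the model. Its first part is a consequence of Local Markovity~\cite[Prop.~6]{VDG}.

\begin{proposition}\label{prop:basic}
For $1\leq t\leq T$ and $\A\subseteq\V_t$,
\begin{equation}\label{eq:dpi}
J(\Q(\A))\leq J(\P(\A)).
\end{equation}
Also, every edge of $\E_0$ that has $M$-information flow leaves an input node.
\end{proposition}
\begin{proof}
The tuple $X(\Q(\A))$ is a function of $X(\P(\A))$ and $W(\A)$, and $W(\A)$ is independent of $(M,X(\P(\A)))$. The Data Processing Inequality gives~\eqref{eq:dpi}. Next, $X(\Q(\V_0\setminus\Vip))$ is independent of $(M,X(\Q(\Vip)))$. Let $E\in\E_0$ leave a non-input node, and split any $\S\subseteq\E_0$ into $\S'=\S\cap\Q(\Vip)$ and $\S''=\S\setminus\S'$. Then
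\[
I\bigl(M;X(E)\given X(\S)\bigr)\leq I\bigl(M;X(E),X(\S'')\given X(\S')\bigr)=0. \qedhere
\]
\end{proof}

In particular, $J(\E_t)$ is non-increasing in $t$. So if $J(\E_0)<\infty$, as happens whenever $M$ has finite entropy, then all values of $J$ are finite.

\section{Defining Information Volume}
\label{sec:defining}

\subsection{An Intuitive Property}

A volume should be positive only where there is flow, and it should account exactly for the information present at each time. No node should create volume, and the output should receive its due.

\begin{property}[Conservation]\label{ppty:conservation}
A function $\phi:\E\to[0,\infty)$ satisfies Conservation for the output edges $\Y$ if
\begin{enumerate}[label=(\alph*)]
\item $\phi(E)\leq\F_M(E)$ for every edge $E$;
\item $\phi(\E_t)=I\bigl(M;X(\E_t)\bigr)$ for $0\leq t\leq T$;
\item $\phi(\Q(V))\leq\phi(\P(V))$ for every $V\in\V_1\cup\dots\cup\V_T$;
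\item $\phi(\Y)\geq I\bigl(M;X(\Y)\bigr)$.
\end{enumerate}
\end{property}

Condition (c) is an inequality because nodes may discard information. By (b), the losses $\phi(\P(V))-\phi(\Q(V))$ of the nodes in $\V_t$ sum to $J(\E_{t-1})-J(\E_t)$, which is the information lost by the whole system at that step. If the system loses nothing, then (c) is an equality at every node.

\subsection{Candidates and Counterexamples}

For an ordering $\sigma$ of $\E_t$ and an edge $E\in\E_t$, let $\sigma_{<E}$ be the set of edges that precede $E$. The \emph{chain-rule split} of $\sigma$ assigns $I(M;X(E)\mid X(\sigma_{<E}))$ to $E$.

\begin{candidate}\label{cd:symmetric}
Take either $\phi=\F_M$, or the average of the chain-rule splits over all orderings (the Shapley value).
\end{candidate}

\begin{counterexample}\label{ce:pad}
This system is from~\cite{VDG}. Let $M$ and $Z$ be independent uniform bits. Node $A_0$ stores $M$, while $C_0$ generates $Z$ and sends it to $A_1$ and $C_1$. Then $A_1$ sends $M\xor Z$ to $B_2$, node $C_1$ sends $Z$ to $B_2$, and $B_2$ outputs $M$. No edge entering $C_1$ has flow. Yet the edge $(C_1,B_2)$ has $\F_M=1$ bit and Shapley value $1/2$ bit. Both choices violate (c).\hfill$\square$
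\end{counterexample}

Here, listing $Z$ before $M\xor Z$ removes the difficulty, which suggests our next attempt.

\begin{candidate}\label{cd:single}
Take the chain-rule split of one well-chosen ordering at each time.
\end{candidate}

\begin{counterexample}\label{ce:two}
Let $M=(M_1,M_2)$, where $M_1,M_2,Z_1,Z_2$ are independent uniform bits. Node $A_0$ sends $M_1$ to $A_1$ and $M_2$ to $B_1$, and $C_0$ sends $(Z_1,Z_2)$ to both. Under every ordering, $A_1$ and $B_1$ each receive one bit. Now $A_1$ sends $(M_1\xor Z_1,Z_2)$ to $C_2$, and $B_1$ sends $(Z_1,M_2\xor Z_2)$ to $C_2$. Each of these is independent of $M$, and together they determine $M$. Whichever is listed second is assigned two bits, in violation of (c).\hfill$\square$
\end{counterexample}

\subsection{Chain-Rule Volumes}

Counterexample~\ref{ce:two} requires a mixture of orderings, while Counterexample~\ref{ce:pad} shows that the mixture cannot always be uniform.

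\begin{definition}[Chain-Rule Volume]\label{def:volume}
For $0\leq t\leq T$, let $\mu_t$ be a probability distribution on the orderings of $\E_t$. The associated \emph{chain-rule volume} is
\[
\phi(E)\coloneqq\mathbb E_{\sigma\sim\mu_t}\Bigl[I\bigl(M;X(E)\given X(\sigma_{<E})\bigr)\Bigr],\qquad E\in\E_t.
\]
\end{definition}

Every chain-rule volume satisfies (a) and (b). The difficulty lies in (c). The distribution $\mu_t$ determines both what the nodes of $\V_t$ send and what the nodes of $\V_{t+1}$ receive, so the choices at different times are coupled.

\section{Properties of Information Volume}
\label{sec:properties}

\subsection{The Conservation Property}

\begin{theorem}\label{thm:conservation}
In every computational system with $J(\E_0)<\infty$, and for every $\Y\subseteq\E_T$, some chain-rule volume satisfies Property~\ref{ppty:conservation}. Each $\mu_t$ can be supported on at most $2N$ orderings.
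\end{theorem}

\begin{proof}[Proof outline]
Put a non-negative price on each node, so that one unit of volume on an edge earns the price of its head minus the price of its tail. By duality, it suffices to find, for any prices, orderings that earn enough in total. At each time, we slide the price of every edge linearly from that of its tail to that of its head, and keep the edges sorted by price. By a mean value argument, one of the orderings we meet earns at least the change in a certain potential. After summing over time, these changes regroup into integrals of $J(\P(\A))-J(\Q(\A))$, which is non-negative by~\eqref{eq:dpi}.
\end{proof}

We first prove two lemmas. They are stated for arbitrary set functions, since we will also apply them to truncated and estimated informations. Let $u$ be a real function on the subsets of a finite set $\Omega$, with $u(\emptyset)=0$. For an ordering $\sigma$ of $\Omega$ and a vector $x\in[0,\infty)^\Omega$, define
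\[
m_\sigma(E)\coloneqq u(\sigma_{<E}\cup\{E\})-u(\sigma_{<E}),
\qquad
\widehat u(x)\coloneqq\int_0^\infty u\bigl(\{E:x(E)>\theta\}\bigr)\,d\theta.
\]
The function $\widehat u$ is the Lov\'asz extension of $u$.

\begin{lemma}\label{lem:mvt}
For any $x,y\in[0,\infty)^\Omega$, there is an ordering $\sigma$ such that
\[
\langle m_\sigma,x-y\rangle\geq\widehat u(x)-\widehat u(y).
\]
It can be chosen from a list of at most $\binom{|\Omega|}{2}+1$ orderings that depends only on $x$ and $y$. For rational $x$ and $y$, this list is computable in polynomial time.
\end{lemma}
\begin{proof}
Suppose that $\sigma$ lists the coordinates of $z\geq0$ in non-increasing order. Each set $\{E:z(E)>\theta\}$ is then an initial segment of $\sigma$, so its $u$-value is the sum of $m_\sigma$ over it. Integrating over $\theta$ gives $\widehat u(z)=\langle m_\sigma,z\rangle$.

Now let $z_s=(1-s)y+sx$. Two coordinates of $z_s$ either agree for all $s$ or agree for at most one $s$. So there are $0=s_0<\dots<s_k=1$, with $k\leq\binom{|\Omega|}2+1$, and orderings $\sigma^1,\dots,\sigma^k$, such that $\sigma^i$ sorts $z_s$ for all $s\in[s_{i-1},s_i]$. These are found by computing the crossing points and sorting at the midpoint of each interval. Then
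\[
\widehat u(x)-\widehat u(y)=\sum_{i=1}^k\bigl(\widehat u(z_{s_i})-\widehat u(z_{s_{i-1}})\bigr)=\sum_{i=1}^k(s_i-s_{i-1})\langle m_{\sigma^i},x-y\rangle .
\]
The right-hand side is an average, so one of the inner products is at least as large.
\end{proof}

For $\psi:\E\to\mathbb R$, we measure the amount created at time $t$, and in total, by
\[
\Delta_t(\psi)\coloneqq\sum_{V\in\V_t}\bigl(\psi(\Q(V))-\psi(\P(V))\bigr)_+,\qquad\Delta(\psi)\coloneqq\sum_{t=1}^T\Delta_t(\psi).
\]

\begin{lemma}\label{lem:balance}
Let $u$ be a real function on the subsets of each $\E_t$, with $u(\emptyset)=0$. Suppose that $\delta_1,\dots,\delta_T\geq0$ satisfy
\begin{equation}\label{eq:hyp}
u(\Q(\A))\leq u(\P(\A))+\delta_t\qquad\text{for all }\A\subseteq\V_t,\ 1\leq t\leq T.
\end{equation}
Then there are distributions $\mu_t$ on the orderings of $\E_t$ such that the function $\psi(E)=\mathbb E_{\sigma\sim\mu_t}[m_\sigma(E)]$, $E\in\E_t$, satisfies
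\[
\psi(\Y)\geq u(\Y)\qquad\text{and}\qquad\Delta_t(\psi)\leq\delta_t\quad(1\leq t\leq T).
\]
\end{lemma}
\begin{proof}
\emph{Setup.} A \emph{configuration} $c$ consists of an ordering $\sigma_t$ of $\E_t$ for each $0\le t\le T$, and a node $U_t\in\V_t$ for each $1\le t\le T$. Associate with it a vector $g_c$, indexed by $\V_1\cup\dots\cup\V_T$ and one extra symbol $*$:
\begin{align*}
g_c(V)&=m_{\sigma_{t-1}}(\P(V))-m_{\sigma_t}(\Q(V))+\delta_t\mathbf 1\{V=U_t\},\qquad V\in\V_t,\\
g_c(*)&=m_{\sigma_T}(\Y)-u(\Y).
\end{align*}
It suffices to find a random configuration with $\mathbb E[g_c]\geq0$. Indeed, let $\mu_t$ be the distribution of its $\sigma_t$. The coordinate $*$ gives $\psi(\Y)\geq u(\Y)$. The coordinate $V\in\V_t$ gives $\psi(\Q(V))-\psi(\P(V))\leq\delta_t\Pr(U_t=V)$, and hence $\Delta_t(\psi)\leq\delta_t$.

If the convex hull of the vectors $g_c$ missed the non-negative orthant, a separating hyperplane would give $\lambda\geq0$ with $\langle\lambda,g_c\rangle<0$ for all $c$. So it is enough to prove that
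\begin{equation}\label{eq:prices}
\text{for every $\lambda\geq0$ there is a configuration $c$ with }\langle\lambda,g_c\rangle\geq0.
\end{equation}

\emph{Choice of configuration.} Fix $\lambda\geq0$. For $E=(U,V)\in\E_t$, put
\[
y_t(E)=\begin{cases}0,&t=0,\\ \lambda(U),&t\geq1,\end{cases}
\qquad
x_t(E)=\begin{cases}\lambda(V),&t<T,\\ \lambda(*)\mathbf 1\{E\in\Y\},&t=T.\end{cases}
\]
Let $\sigma_t$ be the ordering given by Lemma~\ref{lem:mvt} for $x_t$ and $y_t$, and let $U_t$ maximize $\lambda$ over $\V_t$.

\emph{Verification.} For $1\le t\le T$ and $\theta\geq0$, let $\A_{t,\theta}=\{V\in\V_t:\lambda(V)>\theta\}$. This set is empty for $\theta\geq\lambda(U_t)$, and
\begin{equation}\label{eq:levels}
\{E:x_{t-1}(E)>\theta\}=\P(\A_{t,\theta}),\qquad\{E:y_t(E)>\theta\}=\Q(\A_{t,\theta}).
\end{equation}
Therefore,
\begin{align*}
\langle\lambda,g_c\rangle
&\overset{(a)}{=}\sum_{t=0}^T\langle m_{\sigma_t},x_t-y_t\rangle-\lambda(*)u(\Y)+\sum_{t=1}^T\delta_t\lambda(U_t)\\
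&\overset{(b)}{\geq}\sum_{t=0}^T\bigl(\widehat u(x_t)-\widehat u(y_t)\bigr)-\lambda(*)u(\Y)+\sum_{t=1}^T\delta_t\lambda(U_t)\\
&\overset{(c)}{=}\sum_{t=1}^T\bigl(\widehat u(x_{t-1})-\widehat u(y_t)+\delta_t\lambda(U_t)\bigr)\\
&\overset{(d)}{=}\sum_{t=1}^T\int_0^{\lambda(U_t)}\bigl(u(\P(\A_{t,\theta}))-u(\Q(\A_{t,\theta}))+\delta_t\bigr)\,d\theta\overset{(e)}{\geq}0.
\end{align*}
Here (a) collects the terms belonging to each edge, (b) is Lemma~\ref{lem:mvt}, (c) uses $\widehat u(y_0)=0$ and $\widehat u(x_T)=\lambda(*)u(\Y)$, (d) uses~\eqref{eq:levels}, and (e) is~\eqref{eq:hyp}. This proves~\eqref{eq:prices}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conservation}]
By~\eqref{eq:dpi}, Lemma~\ref{lem:balance} applies with $u=J$ and $\delta_t=0$. By the chain rule, $m_\sigma(E)=I(M;X(E)\mid X(\sigma_{<E}))$. So the resulting function is a chain-rule volume $\phi$, which satisfies (a) and (b) automatically, and (c) and (d) by the lemma.

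For $t<T$, conditions (c) and (d) involve $\mu_t$ only through the $N$ numbers $\phi(\Q(V))$, $V\in\V_t$, and the $N$ numbers $\phi(\P(V))$, $V\in\V_{t+1}$. Each of these two lists sums to $J(\E_t)$ under every ordering, so the pair ranges over an affine space of dimension at most $2N-2$. For $t=T$, the relevant numbers are $\phi(\Q(V))$, $V\in\V_T$, and $\phi(\Y)$, and the dimension is at most $N$. By Carath\'eodory's theorem, each $\mu_t$ can be replaced by a distribution on at most $2N$ orderings without changing these numbers.
\end{proof}

\paragraph*{Remark} The tuples $(\mu_0,\dots,\mu_T)$ whose volume satisfies Property~\ref{ppty:conservation} form a non-empty polytope. If a single definition is desired, one can take the unique tuple that maximizes the sum of the entropies of the $\mu_t$. This choice is invariant under relabeling the nodes, and it returns the Shapley value whenever the Shapley value satisfies Property~\ref{ppty:conservation}.

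\subsection{The Existence of Information Paths of Full Value}

\begin{definition}[Weighted Family of Paths]
A \emph{weighted family} is a finite set of $M$-information paths, each ending with an edge of $\Y$ and each having a positive weight. Its \emph{value} is the sum of the weights. Its \emph{load} on an edge is the total weight of the paths that use that edge.
\end{definition}

\begin{theorem}\label{thm:paths}
In every computational system, for every $\Y\subseteq\E_T$ and every finite $R$ with $0<R\leq I(M;X(\Y))$, there are a chain-rule volume $\phi$ and a weighted family of value $R$ whose load on each edge $E$ is at most $\phi(E)$. The family has at most $N^2(T+1)$ paths. If $J(\E_0)<\infty$, then $\phi$ can be any volume given by Theorem~\ref{thm:conservation}.
\end{theorem}

When $I(M;X(\Y))$ is finite, we may take $R$ equal to it, and we then say that the family has \emph{full value}. No finiteness assumption is needed for the first two sentences of the theorem. So with $\Y=\Q(\Vop)$, it contains~\cite[Thm.~7]{VDG} in its full generality.

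\begin{lemma}\label{lem:paths}
Let $\psi:\E\to[0,\infty)$ satisfy $\psi\leq\F_M$. There is a weighted family of at most $|\E|$ paths, with loads at most $\psi$ and value at least $\psi(\Y)-\Delta(\psi)$.
\end{lemma}
\begin{proof}
Give the edges capacities $\psi$, and delete $\E_T\setminus\Y$. Regard $\V_0$ as the sources and $\V_{T+1}$ as the sinks. Consider a cut whose sink side is $\B\cup\V_{T+1}$, with $\B\subseteq\V_1\cup\dots\cup\V_T$. Let $\S$ be the set of edges that enter $\B$ from outside. The capacity of the cut is $\psi(\S)+\psi(\Y\setminus\Q(\B))$. In the following sum, edges with both ends in $\B$ cancel, so
\[
\Delta(\psi)\geq\sum_{V\in\B}\bigl(\psi(\Q(V))-\psi(\P(V))\bigr)\geq\psi(\Y\cap\Q(\B))-\psi(\S).
\]
Hence every cut has capacity at least $\psi(\Y)-\Delta(\psi)$. The Max-flow Min-cut Theorem gives a flow of at least this value. Since the graph is acyclic, the flow decomposes into at most $|\E|$ paths. Their edges satisfy $\F_M\geq\psi>0$, so they start in $\Vip$ by Proposition~\ref{prop:basic}, and they are $M$-information paths.
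\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Let $u=\min\{J,R\}$. By~\eqref{eq:dpi}, it satisfies~\eqref{eq:hyp} with $\delta_t=0$. Lemma~\ref{lem:balance} gives distributions $\mu_t$ and a function $\psi$ with $\Delta(\psi)=0$ and $\psi(\Y)\geq R$. For all $\S\subseteq\E_t$ and $E\in\E_t$,
\[
0\leq u(\S\cup\{E\})-u(\S)\leq I\bigl(M;X(E)\given X(\S)\bigr).
\]
Indeed, the difference vanishes if $J(\S)\geq R$. Otherwise $u(\S)=J(\S)$ is finite, and the chain rule applies. Hence $0\leq\psi\leq\phi\leq\F_M$, where $\phi$ is the chain-rule volume of the $\mu_t$. Apply Lemma~\ref{lem:paths} to $\psi$, and scale the weights down so that the value is $R$. For the last assertion, apply Lemma~\ref{lem:paths} to $\phi$ itself.
\end{proof}

\subsection{The Optimality of Chain-Rule Volumes}

Theorem~\ref{thm:paths} bounds the loads at each time by an average of chain-rule splits. One might hope to dispense with some of the orderings. This is impossible, for every finite-valued joint distribution.

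\begin{theorem}\label{thm:forced}
Let $M,X_1,\dots,X_n$ be finite-valued, with each $X_j$ non-constant. There is a finite-valued computational system, with an output node $\Vop$ and a time $\tau$, such that:
\begin{enumerate}[label=(\roman*)]
\item the non-constant transmissions at time $\tau$ are $X_1,\dots,X_n$, carried by edges $E^{(1)},\dots,E^{(n)}$;
\item every weighted family of full value for $\Y=\Q(\Vop)$ with loads at most $\F_M$ has load exactly $I(M;X_j\mid X_1,\dots,X_{j-1})$ on $E^{(j)}$, for every $j$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:forced}. To state its consequence, call the joint distribution of $M$ and the non-constant transmissions at one time a \emph{slice}. A \emph{constraint} assigns to each finite-valued slice a set of permitted load vectors, each bounded by $\F_M$, without regard to how the transmissions are labeled or which edges carry them. A constraint is \emph{sufficient} if every finite-valued system has, for each output node, a weighted family of full value whose loads are permitted at every time.

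\begin{corollary}\label{cor:least}
Every sufficient constraint permits all chain-rule splits of every slice. Consequently:
\begin{enumerate}[label=(\roman*)]
\item among sufficient constraints whose sets are convex and downward closed, there is a smallest one, which permits exactly the non-negative vectors bounded by an average of chain-rule splits;
\item the only sufficient constraint given by a separate capacity for each edge is $\F_M$ itself.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first assertion, apply Theorem~\ref{thm:forced} to each ordering of the slice. The constraints named in (i) and (ii) are sufficient by Theorem~\ref{thm:paths}. Statement (i) follows by taking convex hulls and downward closures. Statement (ii) follows because $\F_M(E)$ is the entry at $E$ of some chain-rule split.
\end{proof}

Part (ii) gives an operational meaning to the quantity $\F_M$ used in~\cite{VDG,VDMG}. It is a capacity that always admits paths of full value, and it loses this property if it is lowered on even one edge of one slice.

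\section{Inferring Information Volume}
\label{sec:inferring}

\subsection{The Observation Model}

We assume that the experimentalist can select a time $t$ and a set $\S\subseteq\E_t$, and then either estimate $J(\S)$ or test whether $J(\S)>0$. We count these operations, and treat the tests as exact. For comparison, the procedure of~\cite[Sec.~5.2]{VDG} examines up to $2^{N^2-1}$ conditioning sets for each edge.

\subsection{Computing Volumes}

Although there are $(N^2)!$ orderings at each time, the proof of Lemma~\ref{lem:balance} tells us which ones to examine. We measure the failure of conditions (c) and (d) by
\[
\err(\psi)\coloneqq\Delta(\psi)+\bigl(J(\Y)-\psi(\Y)\bigr)_+ .
\]

\begin{theorem}\label{thm:compute}
Suppose that $J(\E_0)<\infty$, and that we can query estimates $u(\S)$ with $|u(\S)-J(\S)|\leq\eta$. Let $\eta$ and the estimates be rational numbers of encoding length at most $L$. In time polynomial in $N$, $T$ and $L$, one can compute
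\begin{enumerate}[label=(\roman*)]
\item distributions $\mu_t$ whose true chain-rule volume $\phi$ satisfies $\err(\phi)\leq6\eta N^2(T+1)$, and
\item a weighted family with loads at most $\phi$ and value at least $J(\Y)-6\eta N^2(T+1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:compute}. The estimates need not be monotone, nor obey the Data Processing Inequality. Despite their errors, every path returned is a true $M$-information path.

\subsection{Discovering One Information Path}

If a single path suffices, unconditional independence tests are enough, and we can determine their number asymptotically.

\begin{algorithm}[t]
\caption{Finds an $M$-information path to $\Vop\in\V_T$, given that $J(\Q(\Vop))>0$}
\label{alg:path}
\begin{algorithmic}[1]
\State $\A_T\gets\{\Vop\}$
\For{$t=T-1,\dots,0$}\Comment{Backward pass}
  \State $\A_t\gets\V_t$
  \ForAll{$U\in\V_t$}
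    \State \textbf{if} $J\bigl((\A_t\setminus\{U\})\times\A_{t+1}\bigr)>0$ \textbf{then} remove $U$ from $\A_t$
  \EndFor
\EndFor
\State Pick any $U_0\in\A_0$
\For{$t=0,\dots,T-1$}\Comment{Forward pass}
  \State List $\A_{t+1}$ as $V^{(1)},\dots,V^{(k)}$
  \State Let $\S_j=\bigl((\A_t\setminus\{U_t\})\times\A_{t+1}\bigr)\cup\{(U_t,V^{(i)}):i\leq j\}$ for $0\leq j\leq k$
  \State By binary search, find $j$ with $J(\S_{j-1})=0<J(\S_j)$, and set $U_{t+1}\gets V^{(j)}$
\EndFor
\State \Return $(U_0,\dots,U_T)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tests}
Let $N,T\geq2$, and consider systems with $J(\Q(\Vop))>0$.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg:path} finds an $M$-information path to $\Vop$ using at most $T(N+\lceil\log_2N\rceil)$ tests.
\item Every deterministic algorithm that always finds such a path uses at least $(T-1)\log_2(2^N-1)$ tests on some system. This holds even if a test may be any yes-or-no question about the distribution of $(M,X(\E_t))$ at a single time $t$.
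\end{enumerate}
Thus the optimal number of tests is $(1+o(1))NT$ as $N,T\to\infty$.
\end{theorem}
\begin{proof}[Proof of (i)]
Suppose that $J(\Q(\A_{t+1}))>0$, which holds for $t=T-1$. By~\eqref{eq:dpi}, $J(\V_t\times\A_{t+1})>0$. Each removal preserves $J(\A_t\times\A_{t+1})>0$. So the final $\A_t$ is non-empty and satisfies $J(\Q(\A_t))>0$, which continues the induction.

A node $U$ that remains in $\A_t$ failed its test when $\A_t$ was at least as large. Since $J$ is monotone, $J((\A_t\setminus\{U\})\times\A_{t+1})=0$ for the final $\A_t$ as well. In the forward pass we therefore have $J(\S_0)=0<J(\S_k)$, and the binary search succeeds. The chosen edge satisfies
\[
I\bigl(M;X((U_t,U_{t+1}))\given X(\S_{j-1})\bigr)=J(\S_j)>0.
\]
Proposition~\ref{prop:basic} gives $U_0\in\Vip$, and $U_T=\Vop$ by construction. Each time step uses $N$ tests in the backward pass and at most $\lceil\log_2N\rceil$ in the forward pass.
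\end{proof}

Part (ii) is proved in Appendix~\ref{app:lower}.

\subsection{Hidden Nodes}

When some nodes are unobserved, there need not be any observed information path~\cite[Sec.~5.5]{VDG}. Volumes let us bound how much is missed. Let a tilde denote restriction to the graph formed by the observed nodes and the edges between them. Define the observable quantities
\[
\delta_t\coloneqq\max_{\A\subseteq\widetilde\V_t}\Bigl(J(\widetilde\Q(\A))-J(\widetilde\P(\A))\Bigr),\qquad 1\le t\le T.
\]
These are non-negative, as one sees by taking $\A=\emptyset$.

\begin{proposition}\label{prop:hidden}
Let $J(\E_0)<\infty$ and $\Y\subseteq\widetilde\E_T$. The observed graph has a chain-rule volume $\phi$ with $\Delta_t(\phi)\leq\delta_t$ for all $t$, and a weighted family with loads at most $\phi$ and value at least $J(\Y)-\sum_t\delta_t$. Moreover,
\[
\delta_t\leq\max_{\A\subseteq\widetilde\V_t}I\Bigl(M;X\bigl(\P(\A)\setminus\widetilde\P(\A)\bigr)\,\Big\vert\,X\bigl(\widetilde\P(\A)\bigr)\Bigr).
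\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:balance} with $u=J$ on the observed graph, followed by Lemma~\ref{lem:paths} with the resulting volume extended by zero to the other edges. The final bound follows from $J(\widetilde\Q(\A))\leq J(\Q(\A))\leq J(\P(\A))$ and the chain rule.
\end{proof}

\section{Canonical Computational Examples}
\label{sec:examples}

\subsection{The One-Time Pad}

In Counterexample~\ref{ce:pad}, conditions (a) and (c) force $\phi((C_1,B_2))=0$. Condition (b) then places one bit on each edge of the path $(A_0,A_1,B_2)$, and the orphan disappears. It is observed in~\cite[Sec.~4.2]{VDG} that the distribution at time~1 alone cannot distinguish $Z$ from $M\xor Z$. Conservation distinguishes them through the constraint linking time~1 to time~0.

\subsection{The Butterfly Network}

Consider the butterfly network~\cite{ACLY}, unrolled as in~\cite[Sec.~6.1]{VDG}, and let the message be the pair $M=(M_1,M_2)$ of independent uniform bits. Node $C_0$ sends $M_1$ to $A_1$ and $M_2$ to $B_1$. These nodes send their bits to $C_2$, and also keep storing them until time~4. Node $C_2$ stores $M_1\xor M_2$, which $C_3$ sends to $A_4$ and $B_4$. The output node $A_4$ transmits $M$.

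Every non-constant edge before time~4 has $\F_M=1$, and there are three information paths to $A_4$. By (c) and (d), both edges entering $A_4$ have volume~1. Tracing back the stored bit uses up all the volume entering $A_1$, so the volume entering $C_2$ must come from $B_1$. Property~\ref{ppty:conservation} thus determines the answer: one bit follows $(C_0,A_1,A_2,A_3,A_4)$, one follows $(C_0,B_1,C_2,C_3,A_4)$, and nothing follows the third path.

\subsection{A Message That Trickles}

Let $M$ consist of $T$ independent uniform bits. At each time $t<T$, node $A$ stores $M$ and sends one new bit to $B$. Node $B$ stores everything it has received, and $B_T$ outputs $M$. There are $T$ information paths to $B_T$, each of which crosses from $A$ to $B$ on its own edge with $\F_M=1$. A family of full value with loads at most $\F_M$ must give each of them weight~1. So even with two nodes, a single path may explain only a fraction $1/T$ of the output's information.

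\section{Discussion}
\label{sec:discussion}

We have shown that the information at the output of a computational system can be traced, in its entirety, along information paths, and that the chain rule supplies the tightest convex constraint under which this is always possible. We close with the limits of these results.

\subsection{Interpreting Volumes}

A conserving volume depends on the output. If one bit is copied to two output nodes, condition (b) does not allow both to be credited with a full bit at once. The volume also need not be unique. If a bit reaches the output by two redundant routes, any division between them is conserving. Finally, a volume is an observational account. It need not predict the effect of deleting an edge, and the obstacles described in~\cite{VDG20,VDMG} still apply.

\subsection{The Difficulty of Estimation}

Theorems~\ref{thm:compute} and~\ref{thm:tests} remove the exponential search over conditioning sets. They do not bound the number of trials needed for one estimate or test, which may involve up to $N^2$ transmissions. Our algorithms also do not list every edge with $M$-information flow, or every information path, as the procedure of~\cite{VDG} does.

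\subsection{Future Directions for Theoretical Development}

The algorithm of Theorem~\ref{thm:compute} uses the ellipsoid method, and a combinatorial algorithm would be preferable. We do not know whether the maximum-entropy volume can be computed efficiently. It would also be useful to understand how the volumes of two messages constrain the volume of the pair.

\appendix

\section{Proof of Theorem~\ref{thm:forced}}
\label{app:forced}

\begin{proof}
Write $X_{\leq i}=(X_1,\dots,X_i)$ and $a_i=I(M;X_{\leq i})$, with $a_0=0$. The system has nodes $1,\dots,n$ and a helper node. The helper receives only constants, and sends only constants up to and including time $\tau=n-1$. We build one bottleneck before time $\tau$, and one after it, for each $1\leq i<n$.

\emph{Splitting.} At time $0$, node $n$ draws $X_{\leq n}$ from its conditional distribution given $M$. For $i=n-1,\dots,1$, at time $n-1-i$, each node $j>i$ stores $X_{\leq j}$, and node $i+1$ sends $X_{\leq i}$ to node $i$ along an edge $D_i$. Every other non-constant transmission at that time determines $X_{\leq i}$, so
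\begin{equation}\label{eq:before}
\F_M(D_i)=a_i.
\end{equation}
At time $\tau$, each node $j$ stores only $X_j$. Its self-edge is $E^{(j)}$, and (i) holds.

\emph{Merging.} Next we run a round of two time steps for each $i=n-1,\dots,1$. The rounds use \emph{keys}, which are generated by the helper and are jointly independent of $(M,X_{\leq n})$. At the start of round $i$, the nodes $1,\dots,i+1$ hold finite-valued variables $H_1,\dots,H_{i+1}$ such that:
\begin{itemize}
\item for $j\leq i$, the variable $H_j$ consists of $X_j$ and some keys;
\item $(H_1,\dots,H_{i+1})$ is a function of $X_{\leq n}$ and keys, and it determines $X_{\leq n}$.
\end{itemize}
Initially $H_j=X_j$. These conditions give $I(M;H_1,\dots,H_i)=a_i$ and $I(M;H_1,\dots,H_{i+1})=a_n$.

Encode $H_{i+1}$ as an element of a finite cyclic group. In the first step of the round, each node $j\leq i+1$ stores $H_j$. The helper draws fresh independent uniform group elements $Z_1,\dots,Z_i$, sends $Z_j$ to node $j$ for $j\leq i$, and sends their sum to node $i+1$. In the second step, each node $j\leq i$ stores $(H_j,Z_j)$, and node $i+1$ sends
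\[
C=H_{i+1}+Z_1+\dots+Z_i
\]
to node $i$ along an edge $D_i'$. Nothing else is sent. Node $i$ now holds $(H_i,Z_i,C)$ and each node $j<i$ holds $(H_j,Z_j)$, so the two conditions persist.

Consider the conditioning sets for $D_i'$. If the self-edge of some $j\leq i$ is omitted, then $Z_j$ makes $C$ independent of $M$ and the conditioning variables jointly, so the conditional mutual information is zero. If none is omitted, it equals $I(M;H_{i+1}\mid H_1,\dots,H_i)$. Hence
\begin{equation}\label{eq:after}
\F_M(D_i')=a_n-a_i.
\end{equation}
After the last round, node $1$ is the output node and transmits $X_{\leq n}$. So $J(\Y)=a_n$.

\emph{The loads.} Take a family of value $a_n$ with loads at most $\F_M$, and let $\ell_j$ be its load on $E^{(j)}$. Its paths use only non-constant edges. So they start at node $n$, avoid the helper, end at node $1$, and use exactly one $E^{(j)}$. In particular, $\sum_j\ell_j=a_n$.

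The only non-constant edges from $\{i+1,\dots,n\}$ to $\{1,\dots,i\}$ are $D_i$, before time $\tau$, and $D_i'$, after it. A path through $E^{(j)}$ therefore uses $D_i$ if $j\leq i$, and uses $D_i'$ if $j>i$. By~\eqref{eq:before} and~\eqref{eq:after},
\[
\sum_{j\leq i}\ell_j\leq a_i\qquad\text{and}\qquad\sum_{j>i}\ell_j\leq a_n-a_i .
\]
The left-hand sides sum to $a_n$, so both inequalities are equalities. Thus $\ell_j=a_j-a_{j-1}$ for every $j$, which is (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:compute}}
\label{app:compute}

We use the following result~\cite[Thm.~6.4.1]{GLS}. Suppose that a polyhedron in $\mathbb R^d$ is defined by rational inequalities, each of encoding length at most a given bound $b$. Suppose also that an oracle, given a rational point, either confirms membership or returns a separating inequality. Then a deterministic algorithm decides whether the polyhedron is empty, in oracle-polynomial time in $d$ and $b$.

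\begin{proof}
Set $u(\emptyset)=0$, and reuse the first answer whenever a set is queried again. By~\eqref{eq:dpi}, the estimates satisfy~\eqref{eq:hyp} with $\delta_t=2\eta$. With the vectors $g_c$ from the proof of Lemma~\ref{lem:balance}, consider
\[
\Pi=\{\lambda\geq0:\langle\lambda,g_c\rangle\leq-1\text{ for every configuration }c\}\subseteq\mathbb R^{NT+1}.
\]
Each inequality has encoding length polynomial in $N$, $T$ and $L$. A point with a negative coordinate violates $\lambda\geq0$. For a rational $\lambda\geq0$, the proof of~\eqref{eq:prices} constructs a configuration with $\langle\lambda,g_c\rangle\geq0$, and hence a violated inequality. This takes polynomial time, since we need only try the orderings listed by Lemma~\ref{lem:mvt} at each $t$. So we have a separation oracle, and the cited algorithm reports that $\Pi$ is empty after polynomially many calls.

Let $\mathcal C$ be the set of configurations returned in these calls, and define $\Pi'$ like $\Pi$, using only $c\in\mathcal C$. Every answer given was also a valid answer for $\Pi'$, whose inequalities obey the same length bound. The algorithm would thus run identically on $\Pi'$, and so $\Pi'$ is empty. After rescaling, this says that no $\lambda\geq0$ has $\langle\lambda,g_c\rangle<0$ for all $c\in\mathcal C$. By separation, some convex combination of $\{g_c:c\in\mathcal C\}$ is non-negative, and a linear program of polynomial size finds one.

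As in Lemma~\ref{lem:balance}, we obtain distributions $\mu_t$ and a function $\psi$ with $\Delta(\psi)\leq2\eta T$ and $\psi(\Y)\geq u(\Y)\geq J(\Y)-\eta$. Hence $\err(\psi)\leq2\eta|\E|$, where $|\E|=N^2(T+1)$.

Let $\phi$ be the true chain-rule volume of the $\mu_t$. Then $|\phi-\psi|\leq2\eta$ on every edge. Changing a function by $\varepsilon$ on one edge changes $\err$ by at most $2|\varepsilon|$. So $\err(\phi)\leq6\eta|\E|$, which is (i).

For (ii), put $\psi'=(\psi-2\eta)_+$. Then $0\leq\psi'\leq\phi$. Since $\psi\geq-2\eta$, we also have $|\psi'-\psi|\leq2\eta$, and so $\err(\psi')\leq6\eta|\E|$. The maximum flow computation in Lemma~\ref{lem:paths}, applied to the known rational capacities $\psi'$, returns a family of value at least $\psi'(\Y)-\Delta(\psi')\geq J(\Y)-\err(\psi')$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tests}(ii)}
\label{app:lower}

\begin{proof}
Label the nodes by $[N]=\{1,\dots,N\}$, and let $M$ be a uniform bit.

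\emph{One time instant.} For non-empty $\A,\B\subseteq[N]$, define a joint distribution $\Lambda(\A,\B)$ of $M$ and the transmissions at one time as follows. Given $M$, and independently for each $b\in\B$, draw bits $(S_{ab})_{a\in\A}$ uniformly subject to $\bigoplus_{a\in\A}S_{ab}=M$. Set $S_{ab}=0$ outside $\A\times\B$. Let $K$ be a uniform $N\times N$ binary matrix, independent of $(M,S)$. The edge $(a,b)$ carries $S_{ab}$, together with $K$ if $a=1$.

Since $K$ is independent of $(M,S)$, adding an edge outside $\A\times\B$ to a set never changes its mutual information with $M$. So only edges in $\A\times\B$ can have $M$-information flow.

\emph{The systems.} Set $\A_0=\B_T=\A_T=\B_{T+1}=\{1\}$. An \emph{instance} is a choice of non-empty sets $\A_t,\B_t\subseteq[N]$ for $1\leq t<T$. Call it \emph{valid} if $\A_t\cap\B_t\neq\emptyset$ for all these $t$. We claim that each valid instance is realized by a system whose distribution at time $t$ is $\Lambda(\A_t,\B_{t+1})$, for $0\le t\le T$.

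Node $1$ draws and broadcasts a fresh matrix at every time. At time $0$ it is the only input node, and it sends $M$ to the nodes in $\B_1$. At time $t\geq1$, every node knows the previous matrix $K'$. Fix $w\in\A_t\cap\B_t$. As $w\in\B_t$, this node recovers $M$ from its incoming bits. For each $b\in\B_{t+1}$, the nodes of $\A_t$ send
\[
S_{ab}=K'_{ab}\quad(a\in\A_t\setminus\{w\}),\qquad S_{wb}=M\xor\bigoplus_{a\in\A_t\setminus\{w\}}K'_{ab}.
\]
This has the claimed distribution. The output node is node $1$ at time $T$, which transmits $M$. Any $M$-information path $(U_0,\dots,U_T)$ to it must satisfy
\begin{equation}\label{eq:meet}
U_t\in\A_t\cap\B_t\qquad(1\leq t<T).
\end{equation}

\emph{Rectangles.} Split an instance into $(\alpha,\beta)$, where $\alpha$ lists the sets that appear in $\Lambda(\A_t,\B_{t+1})$ for even $t$, and $\beta$ lists those for odd $t$. For each $1\leq t<T$, one of $\A_t,\B_t$ belongs to $\alpha$ and the other to $\beta$. The answer to any test is defined for all instances, valid or not, and it depends on $\alpha$ alone or on $\beta$ alone.

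Suppose that an algorithm uses at most $q$ tests on every valid instance. Cut its decision tree at depth $q$, leaving at most $2^q$ leaves. The instances that reach a given leaf form a \emph{rectangle}, that is, a product of a set of $\alpha$'s and a set of $\beta$'s. For each leaf that outputs a path, keep only the instances for which that path satisfies~\eqref{eq:meet}. These again form a rectangle. The resulting rectangles are disjoint and contain only valid instances. By correctness of the algorithm, they cover all valid instances. Hence the indicator matrix of validity, with rows $\alpha$ and columns $\beta$, has real rank at most $2^q$.

\emph{The rank.} This matrix is the $(T-1)$-fold Kronecker power of the symmetric matrix $G(\A,\B)=\mathbf 1\{\A\cap\B\neq\emptyset\}$, indexed by the non-empty subsets of $[N]$. By inclusion--exclusion,
\[
G(\A,\B)=\sum_{\emptyset\neq\mathcal D\subseteq[N]}\mathbf 1\{\mathcal D\subseteq\A\}\,(-1)^{|\mathcal D|+1}\,\mathbf 1\{\mathcal D\subseteq\B\}.
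\]
When the subsets are ordered by size, the inclusion matrix is triangular with unit diagonal. So $G$ is a product of three invertible matrices, and it has rank $2^N-1$. Therefore $2^q\geq(2^N-1)^{T-1}$.
\end{proof}

\end{document}
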